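# Atomic Decomposition of Separated Translates without a Dual Certificate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a mixture of shifted copies of a known smooth waveform. Tang and Recht showed that the mixture is its own unique decomposition of least ℓ₁ norm, provided that the auto-correlation function and its first three derivatives decay suitably and the shifts obey an explicit separation condition. We give a short direct proof of this theorem, under slightly weaker hypotheses. The proof uses no duality, inverts no matrix, and constructs no interpolating function. It rests on one observation: the auto-correlation function obeys the addition formula of the cosine, up to an error smaller than the ℓ₁ cost of moving mass away from a true shift.**

## I. Introduction

For a finite dictionary with small coherence, the success of ℓ₁ minimization has a very short explanation. One correlates the difference of two decompositions with each atom and applies the triangle inequality [1], [2]; see [3] for the cumulative form of coherence. This argument breaks down for a continuously parameterized dictionary, where neighboring atoms are almost identical. In this paper we repair it for mixtures

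$$x(t)=\sum_j c_j\,\psi(t-\tau_j),\qquad t\in\mathbb R, \tag{1}$$

of translates of a known waveform $\psi$.

Tang and Recht [4] showed that (1) is the only decomposition of $x$ with the least $\sum_j|c_j|$, when the shifts are well separated relative to the decay of the auto-correlation function of $\psi$ and its derivatives. Their argument follows the dual certificate method of Candès and Fernandez-Granda [5]. After a bound on the tails of the auto-correlation function, it has four stages, whose lemmas are stated in [4] without proof:

1) reducing uniqueness to the existence of a function that interpolates the signs of the $c_j$;
2) inverting a possibly infinite block matrix, and bounding the interpolation coefficients from above and below;
3) controlling the curvature of the interpolant near the shifts;
4) controlling its size elsewhere.

The later results for general kernels that we know of, such as [6], [7], [8], follow the same plan. The closest is [6], where all four stages are written out.

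We replace these stages by one Taylor estimate (Lemma 2) and one scalar inequality, (18) below. The tail bound is still needed, and we prove it by a counting argument.

Several ingredients have precedents. De Castro and Gamboa [9] formulated a null space property for measures. Ekanadham, Tranchina and Simoncelli [10] approximate a translate by a combination of the waveform and its derivative. Local zeroth and first moments of an error measure, together with its quadratically weighted mass, appear in the noise analyses [11], [12], where they are estimated by means of certificates. Here we take the moments against the auto-correlation function and its derivative, and they then bound one another directly.

Section II fixes the model. Section III states the theorem and proves it in full, and Section IV concludes.

## II. Signal Model and Problem Setup

As in [4], the waveform $\psi$ is real and smooth, has unit energy, and

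$$\kappa_{2n}:=\int_{\mathbb R}|\psi^{(n)}(s)|^2\,ds<\infty,\qquad n=0,1,2.$$

In particular, $\psi$ is bounded, $\kappa_0=1$, and $\kappa_2,\kappa_4>0$. The shifts in (1) are distinct, and there may be finitely or countably many. The coefficients may be real or complex, with $\sum_j|c_j|<\infty$.

A *decomposition* of $x$ is a finite real or complex Borel measure $\nu$ such that

$$x(s)=\int_{\mathbb R}\psi(s-t)\,\nu(dt),\qquad s\in\mathbb R. \tag{2}$$

Its cost is the total variation $\|\nu\|=|\nu|(\mathbb R)$. The mixture (1) corresponds to $\mu=\sum_j c_j\delta_{\tau_j}$, with cost $\sum_j|c_j|$. We call (1) the *unique atomic decomposition* of $x$ if $\|\nu\|>\|\mu\|$ for every decomposition $\nu\ne\mu$.

## III. Main Theorem

The hypotheses concern the separation of the shifts and the auto-correlation function,

$$\Delta:=\inf_{i\neq j}|\tau_i-\tau_j|,\qquad K(t):=\int_{\mathbb R}\psi(s-t)\psi(s)\,ds .$$

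We write $K_\ell$ for the $\ell$th derivative of $K$.

*Assumption 1:* There are $\xi_0\ge0$ and nonincreasing integrable functions $B_0,\dots,B_3$ on $[\xi_0,\infty)$ such that $|K_\ell(t)|\le B_\ell(|t|)$ whenever $|t|\ge\xi_0$.

Following [4], put

$$\bar B_\ell:=\sup_{D>2\xi_0}\left[D\,B_\ell\Big(\frac D2\Big)+2\int_{D/2}^\infty B_\ell(t)\,dt\right]. \tag{3}$$

*Assumption 2:* For a constant $c>0$,

$$\Delta\ge\frac1c\max\left\{2\xi_0,\ \bar B_0,\ \frac{\bar B_1}{\sqrt{\kappa_2}},\ \frac{\bar B_2}{\kappa_2},\ \frac{\bar B_3}{\sqrt{\kappa_2\kappa_4}}\right\}. \tag{4}$$

This forces $\Delta>0$, since $\bar B_0>0$ when $\xi_0=0$.

*Theorem 1:* Let $r:=\sqrt{\kappa_2/\kappa_4}$ and $\rho:=\sup_{|t|\ge r}|K(t)|$. If Assumptions 1 and 2 hold with

$$c<\frac{1-\rho}{4}, \tag{5}$$

then (1) is the unique atomic decomposition of $x$.

*Remark 1 (Comparison with [4]):* Theorem 1 of [4] draws the same conclusion from Assumptions 1 and 2, an additional convexity-type condition on the $B_\ell$, and

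$$c<\min\left\{\frac1{11},\ \frac{1}{7\sqrt{\kappa_4/\kappa_2^2}},\ \frac{1-B_0(r)}{5}\right\}. \tag{6}$$

If $r<\xi_0$, the value $B_0(r)$ presupposes that $B_0$ is continued down to $r$ as a nonincreasing bound on $|K|$, as it is in the Gaussian example of [4]. In either case $\rho\le B_0(r)$. Thus the last entry of (6) alone implies (5), and Theorem 1 contains the theorem of [4].

*Remark 2 (Scaling):* As observed in [4], the problem is invariant under dilation. Replace $\psi(t)$ by $\sigma^{-1/2}\psi(t/\sigma)$, $\tau_j$ by $\sigma\tau_j$, $\xi_0$ by $\sigma\xi_0$, and $B_\ell(t)$ by $\sigma^{-\ell}B_\ell(t/\sigma)$. Then $\kappa_{2n}$ is multiplied by $\sigma^{-2n}$ and $\bar B_\ell$ by $\sigma^{1-\ell}$. Both sides of (4) are multiplied by $\sigma$, while $\rho$ and the costs of decompositions are unchanged.

### A. Bounds on the Auto-Correlation Function

From now on the hypotheses of Theorem 1 are in force. By Remark 2 we may take $\kappa_2=1$. Put $\gamma:=\sqrt{\kappa_4}$, so that $r=1/\gamma$.

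The function $K$ is even, and

$$K_{m+n}(t)=(-1)^m\int_{\mathbb R}\psi^{(m)}(s-t)\,\psi^{(n)}(s)\,ds,\qquad 0\le m,n\le2 .$$

Hence $K(0)=1$, $K_1(0)=K_3(0)=0$ and $K_2(0)=-1$. The Cauchy–Schwarz inequality gives

$$|K|,\ |K_1|,\ |K_2|\le1,\qquad |K_3|\le\gamma,\qquad |K_4|\le\gamma^2, \tag{7}$$

and also $\gamma\ge|K_2(0)|=1$. By Taylor's theorem,

$$1-\frac{u^2}2\le K(u)\le1-\frac{u^2}2+\frac{\gamma^2u^4}{24}. \tag{8}$$

By (5) and (8), $4c<1-K(1/\gamma)\le1/(2\gamma^2)$. Therefore

$$c\le c\gamma<\tfrac18. \tag{9}$$

We measure the cost of displacing a unit mass by $u$ with the weight

$$w(u):=1-|K(u)|.$$

For $|u|\le1/\gamma$, (8) gives $0<K(u)\le1-u^2/4$. For $|u|\ge1/\gamma$, (5) gives $|K(u)|\le1-4c$. So $w(0)=0$ and

$$w(u)\ge\min\{4c,\ u^2/4\},\qquad u\in\mathbb R. \tag{10}$$

Partition $\mathbb R$ into intervals $I_j\ni\tau_j$ by assigning each point to its nearest shift, with ties going to the left. The next bound corresponds to [4, Lemma 1].

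*Lemma 1:* For $t\in I_j$,

$$\sum_{i\ne j}|K_\ell(t-\tau_i)|\le\begin{cases}c,&\ell=0,1,2,\\ c\gamma,&\ell=3.\end{cases} \tag{11}$$

*Proof:* List the shifts by increasing distance from $t$, with $\tau_j$ in position $0$. Those in positions $0,\dots,n$ span an interval of length at least $n\Delta$, so the one in position $n$ is at distance at least $n\Delta/2$ from $t$. Since $\Delta>2\xi_0$, the sum, if not empty, is at most

$$\sum_{n\ge1}B_\ell\Big(\frac{n\Delta}2\Big)\le B_\ell\Big(\frac\Delta2\Big)+\frac2\Delta\int_{\Delta/2}^\infty B_\ell(s)\,ds\le\frac{\bar B_\ell}\Delta .$$

Now apply (4). ∎

### B. An Approximate Addition Formula

For $\ell=0,1$, define a remainder $R_\ell$ by

$$K_\ell(d+u)=K_\ell(d)K(u)-K_{\ell+1}(d)K_1(u)+R_\ell(d,u). \tag{12}$$

If $K$ were the cosine, the remainder would vanish. In general, the remainders contributed by all the other shifts add up to a fraction of the displacement cost.

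*Lemma 2:* If $\ell\in\{0,1\}$ and $\tau_j+u\in I_j$, then

$$\sum_{i\ne j}|R_\ell(\tau_j-\tau_i,u)|\le\tfrac34\,w(u). \tag{13}$$

*Proof:* By (12), (7) and Lemma 1, the left side is at most $3c$.

Since $K(0)=1$, $K_1(0)=0$ and $K_2(0)=-1$, the function $v\mapsto R_\ell(d,v)$ and its first derivative vanish at $0$. Its second derivative is

$$K_{\ell+2}(d+v)-K_\ell(d)K_2(v)+K_{\ell+1}(d)K_3(v).$$

Put $d=\tau_j-\tau_i$ and sum the absolute values over $i\ne j$. For $v$ between $0$ and $u$ we have $\tau_j+v\in I_j$, so (7), Lemma 1 and (9) bound this sum by $c\gamma+c+c\gamma\le3/8$. Integrating twice, we see that the left side of (13) is also at most $3u^2/16$.

Finally, $\min\{3c,\,3u^2/16\}\le\frac34w(u)$ by (10). ∎

### C. Proof of Theorem 1

Let $\nu$ be a decomposition of $x$ with $\|\nu\|\le\|\mu\|$, and put $h:=\nu-\mu$. We must show that $h=0$.

Multiply the identity $\int\psi(s-t)\,h(dt)=0$ by $\psi(s-\tau)$ and integrate in $s$. This gives the case $\ell=0$ of

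$$\int_{\mathbb R}K_\ell(t-\tau)\,h(dt)=0,\qquad\tau\in\mathbb R,\quad\ell=0,1, \tag{14}$$

and differentiation in $\tau$ gives the case $\ell=1$. Both operations are justified because $h$ is finite, $\psi\in L^2$, and $K_1$ is bounded.

For $\ell=0,1$, define the local moments of $h$, and let $A$ measure their total size:

$$a_{\ell,j}:=\int_{I_j}K_\ell(t-\tau_j)\,h(dt),\qquad A:=\max_{\ell=0,1}\sum_j|a_{\ell,j}|. \tag{15}$$

Define also the total displacement cost

$$E:=\sum_j\int_{I_j}w(t-\tau_j)\,|h|(dt)=\sum_j\int_{I_j}w(t-\tau_j)\,|\nu|(dt). \tag{16}$$

The two expressions agree because $w(0)=0$ and $h=\nu$ away from the shifts. Both $A$ and $E$ are at most $\|h\|<\infty$.

*The displacement cost controls the moments.* Take $\tau=\tau_i$ in (14) and split the integral over the intervals $I_j$. On each $I_j$ with $j\neq i$, insert (12) with $d=\tau_j-\tau_i$ and $u=t-\tau_j$. We obtain

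$$-a_{\ell,i}=\sum_{j\ne i}\Big[K_\ell(\tau_j-\tau_i)\,a_{0,j}-K_{\ell+1}(\tau_j-\tau_i)\,a_{1,j}+\int_{I_j}R_\ell(\tau_j-\tau_i,\,t-\tau_j)\,h(dt)\Big]. \tag{17}$$

Take absolute values, sum over $i$, and exchange the order of the nonnegative sums. Lemma 1 applies to the first two terms and Lemma 2 to the third, giving

$$A\le2cA+\tfrac34E. \tag{18}$$

Thus $A\le\theta E$, where $\theta:=3/(4-8c)<1$ by (9).

*The displacement cost vanishes.* By (15), $c_j=\int_{I_j}K(t-\tau_j)\,\nu(dt)-a_{0,j}$. Take absolute values, use $|K|=1-w$, and sum over $j$:

$$\|\mu\|\le\|\nu\|-E+A\le\|\nu\|-(1-\theta)E. \tag{19}$$

Since $\|\nu\|\le\|\mu\|$, we get $E=0$, and hence $A=0$. By (10), $w$ vanishes only at $0$, so $E=0$ means that $h$ is carried by the shifts. Then $h(\{\tau_j\})=a_{0,j}=0$ for every $j$, and so $h=0$. ∎

## IV. Conclusions

We proved the atomic decomposition theorem of Tang and Recht by comparing a competing decomposition with the true one, interval by interval. Under their decay and separation assumptions, an approximate addition formula lets the coherence argument for finite dictionaries go through with two moments per shift. The argument treats finite and infinite mixtures alike. It needs no separate proof that the atoms are linearly independent and no convexity of the bounding functions, and it replaces the three restrictions in (6) by the single weaker restriction (5). The resulting separation remains conservative, and we have not tried to optimize it.
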